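\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks[1]
\title{Pick Weights and Sharp Residual Bounds for Factor Agreement in Low-Rank PSD Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A low-rank positive semidefinite (PSD) fit is often computed with two factors and a quadratic penalty on their difference. For least squares with a binary mask, Hu showed that every positive penalty forces agreement at all critical points, for all PSD targets, exactly when the mask consists of disjoint full blocks. We extend this classification to arbitrary nonnegative weights. A quadratic penalty with this property at every factor width exists if and only if the weights form disjoint positive blocks whose entrywise reciprocals have exactly one positive eigenvalue. This is the complete Nevanlinna--Pick condition, and it is strictly stronger than positive semidefiniteness. One column of each block supplies the penalty. The usual scalar penalty obeys the same classification when the positive weights differ by a factor less than $17+12\sqrt2$, and an example shows that some such restriction is necessary. The proof also controls noncritical pairs. For conditionally negative definite reciprocals, the distance between the factors never exceeds the gradient norm divided by the penalty. The constant is optimal and does not depend on the target, the dimensions or the factor norms.
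\end{abstract}

\section{Introduction}
\label{sec:introduction}
Kernel and covariance matrices are positive semidefinite (PSD), and their entries are seldom equally reliable. A low-rank fit to such a matrix $A$ therefore minimizes a weighted squared error of $XX^\top-A$. If the product is given two separate factors, each block update becomes a linear least-squares problem. The resulting objective is
\begin{equation}
\label{eq:scalar}
F_\gamma(X,Y)=\tfrac12\|XY^\top-A\|_W^2+\tfrac\gamma2\|X-Y\|_F^2,
\end{equation}
with $\|Z\|_W^2=\sum_{ij}w_{ij}Z_{ij}^2$ and $\gamma>0$. A critical point with $X=Y$ is also critical for the symmetric fit.

Hu~\cite[Theorem~6]{hu} determined the binary masks $W$ for which all critical points have $X=Y$, whatever the PSD target and the penalty. They are the PSD masks, that is, the disjoint unions of all-ones blocks. That paper notes that its sufficiency argument is limited to binary entries. Its general bound on $\|X-Y\|_F$ requires a positive spectral margin at the pair being tested~\cite[Theorem~1]{hu}. Two questions remain. Which real weights enforce agreement? When does a small gradient certify near-agreement with no further test?

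Theorem~\ref{thm:main} answers the first question when the penalty may assign different coefficients to different rows. Positive semidefiniteness of $W$ is no longer enough. The deciding object is the matrix of reciprocals $1/w_{ij}$, which must have exactly one positive eigenvalue on each block. If it does, an explicit diagonal penalty works at every strength and width. If it does not, no positive definite quadratic penalty works for all targets at width $n-1$. The same criterion decides the unmodified objective \eqref{eq:scalar} for all weights of spread less than $17+12\sqrt2\approx33.97$. Binary masks have spread one.

Theorem~\ref{thm:residual} addresses the second question. After a diagonal rescaling, every weight that passes the criterion satisfies
\[
 \gamma\|X-Y\|_F\le\|\nabla F_\gamma(X,Y)\|_F
\]
for all PSD targets and all pairs. The theorem also gives the optimal constant for indefinite targets.

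Section~\ref{sec:consequences} derives exact criteria for inverse-variance weights and for the unpenalized problem. It then shows that neither the width condition nor the spread condition can be removed from Theorem~\ref{thm:main}.

\section{Related Work}
\label{sec:related}

\paragraph{Exactness of the agreement penalty.}
Zhu et al.~\cite{zhu} proved that a sufficiently large penalty is exact for symmetric nonnegative factorization. Yang et al.~\cite{yang} treat weakly convex regularizers and linear measurements, with a threshold that depends on the stationary point. Liu et al.~\cite{liu} study the masked nonnegative model, and Hu~\cite{humetric} obtains a uniform threshold for a LogDet objective. The closest work is~\cite{hu}. Besides the mask classification, it shows that a nonzero critical pair $(P,-P)$ exists precisely when $\lambda_{\min}(W\odot A)<-2\gamma$. Our obstruction extends that construction by placing one opposite column beside large common columns.

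\paragraph{Reciprocals with one positive eigenvalue.}
McCullough~\cite{mccullough} and Quiggin~\cite{quiggin} characterized the kernels that admit matrix-valued Nevanlinna--Pick interpolation. Such a kernel splits into blocks without zero entries, and the reciprocal of each block has exactly one positive eigenvalue~\cite[Lemma~1.1 and Corollary~1.12]{agler}. We borrow the name but use no interpolation theory. Bapat~\cite{bapat} showed that an entrywise positive matrix with one positive eigenvalue has a PSD reciprocal. The rescaling in Lemma~\ref{lem:rescale} is standard in this literature, and the representation \eqref{eq:schoenberg} goes back to Schoenberg~\cite{schoenberg}.

\paragraph{Weighted fits and positivity.}
Bailey and Gower~\cite{bailey} studied the rank of the best PSD fit when the diagonal receives a separate weight. Our use of the reciprocal was suggested by the theory of Z-transformations on cones~\cite{gowda}. Lemma~\ref{lem:markov} is a singular-value version of the Markov property of quadratic forms built from commutators~\cite{albeverio,davies}. We prove it directly and apply it to a shifted loss gradient.

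\section{Model and Classification of Real Weights}
\label{sec:model}
Let $n\ge2$ and $X,Y\in\mathbb R^{n\times r}$. The target $A$ is symmetric, and $W$ is symmetric with nonnegative entries. Inner products of matrices are Frobenius products, and $\odot$ is the entrywise product. For a penalty matrix $\Gamma\succ0$ put
\begin{equation}
\label{eq:model}
 F_\Gamma(X,Y)=\tfrac12\|Z-A\|_W^2+\tfrac12\langle D,\Gamma D\rangle,
\end{equation}
where $Z=XY^\top$ and $D=X-Y$. The \emph{scalar penalty} $\Gamma=\gamma I$ gives \eqref{eq:scalar}. With $R=W\odot(A-Z)$, the two block gradients are
\begin{equation}
\label{eq:gradients}
 e_X=\Gamma D-RY,\qquad e_Y=-\Gamma D-R^\top X,
\end{equation}
and $\|\nabla F_\Gamma\|_F^2=\|e_X\|_F^2+\|e_Y\|_F^2$.

Call $\Gamma$ \emph{universal for $W$ at width $r$} if, for every $A\succeq0$, every critical point of \eqref{eq:model} has $X=Y$. For $t>0$, replacing $(X,Y,A,\Gamma)$ by $(\sqrt tX,\sqrt tY,tA,t\Gamma)$ multiplies both gradients by $t^{3/2}$. Hence all positive multiples of a universal penalty are universal.

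Call $W$ a \emph{Pick weight} if the indices of its nonzero rows can be partitioned into blocks with two properties.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item One has $w_{ij}>0$ exactly when $i$ and $j$ lie in the same block.
\item On each block, the matrix $L=(\ell_{ij})$ with $\ell_{ij}=1/w_{ij}$ has exactly one positive eigenvalue, counted with multiplicity.
\end{itemize}
For any $W$, the \emph{spread} $\kappa(W)$ is the largest ratio of two positive entries in the same connected component of its support graph. We set $\kappa(0)=1$.

\begin{theorem}[Universal exactness of real weights]
\label{thm:main}
Fix $r\ge n-1$. The following statements about $W$ are equivalent.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Some $\Gamma\succ0$ is universal at width $r$.
\item $W$ is a Pick weight.
\item There is a diagonal $\Gamma\succ0$ such that, at every width, for every $A\succeq0$ and every pair $(X,Y)$,
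\begin{equation}
\label{eq:metric-bound}
 \|\Gamma^{1/2}D\|_F^2\le\|\Gamma^{-1/2}e_X\|_F^2+\|\Gamma^{-1/2}e_Y\|_F^2 .
\end{equation}
\end{enumerate}
In (3) one may choose any $\gamma>0$ and any index $k$ in each block, and take $\Gamma_{ii}=\gamma w_{ik}$ on that block and $\Gamma_{ii}=\gamma$ on zero rows. If $\kappa(W)<17+12\sqrt2$, the statements are also equivalent to
\begin{enumerate}[leftmargin=*,itemsep=0pt,start=4]
\item The scalar penalty is universal at every width.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:classification}. A binary Pick weight has all-ones blocks, and the prescribed penalty is then $\gamma I$. Any other binary mask is not PSD and already fails at width one~\cite{hu}.

\paragraph{Weights that pass and weights that fail.}
A symmetric matrix $L$ is \emph{conditionally negative definite} (CND) if $z^\top Lz\le0$ whenever $\one^\top z=0$. An entrywise positive CND matrix has exactly one positive eigenvalue. These matrices are precisely those of the form
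\begin{equation}
\label{eq:schoenberg}
 \ell_{ij}=\tfrac12(\ell_{ii}+\ell_{jj})+\|\xi_i-\xi_j\|^2,\qquad \ell_{ii}>0,
\end{equation}
for Euclidean vectors $\xi_i$. Indeed, \eqref{eq:schoenberg} gives $z^\top Lz=-2\|\sum_iz_i\xi_i\|^2$ when $\one^\top z=0$. Conversely, choose vectors with Gram matrix $-\Pi L\Pi/2$, where $\Pi=I-\one\one^\top/n$.

Thus the Cauchy weights $1/(1+\|\xi_i-\xi_j\|^2)$ are Pick weights, as are the inverse variances $1/(\sigma_i^2+\sigma_j^2)$. Gaussian weights need not be. On three equally spaced points of a line they have the form
\begin{equation}
\label{eq:gaussian}
 W=\begin{pmatrix}1&q&q^4\\q&1&q\\q^4&q&1\end{pmatrix}\succ0,\qquad 0<q<1 .
\end{equation}
On the invariant plane $\{z:z_1=z_3\}$ the reciprocal has positive trace and determinant $(q^{-2}-1)^2$. It therefore has two positive eigenvalues, even when $W$ is arbitrarily close to the all-ones matrix.

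\section{A Residual Bound at Every Pair}
\label{sec:residual}
In this section $W$ is entrywise positive, its reciprocal $L$ is CND, and the penalty is scalar. Write $L_0=\Diag(\ell_{11},\dots,\ell_{nn})$.

\begin{theorem}[Disagreement is controlled by the gradient]
\label{thm:residual}
Let $\gamma>0$ and $0\le\tau\le2\gamma$, and suppose $A+\tau L_0\succeq0$. At every width, every pair satisfies
\begin{equation}
\label{eq:residual}
\begin{gathered}
 m\|X-Y\|_F\le\|\nabla F_\gamma(X,Y)\|_F,\\
 m=\min\{\gamma,\ (2\gamma-\tau)/\sqrt2\}.
\end{gathered}
\end{equation}
For each such $W,\gamma,\tau$ and each width, no larger constant is valid for all these targets and pairs. For PSD targets one may take $\tau=0$, which gives $m=\gamma$.
\end{theorem}

The proof compares $\tr Z$ with the pairing of $Z$ and a contraction built from the singular vectors of $R+\gamma I$. The weights enter only through the next inequality.

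\begin{lemma}[Pairing with a singular-value contraction]
\label{lem:markov}
Let $B=\sum_{k=1}^ns_ku_kv_k^\top$ be any full singular value decomposition of a real $n\times n$ matrix. Let $\theta\ge0$, and let $\psi:[0,\infty)\to[0,1]$ be nondecreasing with $\psi(\theta)=1$. Put $\psi_k=\psi(s_k)$ and $\Psi=\sum_k\psi_ku_kv_k^\top$. Then
\[
 \langle L\odot(B-\theta I),\ \Psi-I\rangle\ge0 .
\]
Consequently, if $Z+L\odot(B-\theta I)$ is symmetric and PSD, then $\tr Z\ge\langle Z,\Psi\rangle$.
\end{lemma}
\begin{proof}
Set $M=B-\theta I$ and $T=\Psi-I$. Let $\Lambda_\mu$ be the diagonal matrix of the $\mu$th coordinates of the vectors in \eqref{eq:schoenberg}, and write $[\Lambda,M]=\Lambda M-M\Lambda$. The identity commutes with each $\Lambda_\mu$, so
\begin{equation}
\label{eq:dirichlet}
\begin{aligned}
 \langle L\odot M,T\rangle={}&\tfrac12\tr\big(L_0(TM^\top+M^\top T)\big)\\
 &+\sum_\mu\langle[\Lambda_\mu,B],[\Lambda_\mu,\Psi]\rangle .
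\end{aligned}
\end{equation}

We have $TM^\top+M^\top T=\Psi B^\top+B^\top\Psi-2B^\top-2\theta\Psi+2\theta I$. Since $2I=\sum_k(u_ku_k^\top+v_kv_k^\top)$, its symmetric part equals
\[
\begin{aligned}
 &\sum_k(s_k+\theta\psi_k)(u_k-v_k)(u_k-v_k)^\top\\
 &\quad+\sum_k(\theta-s_k)(1-\psi_k)(u_ku_k^\top+v_kv_k^\top).
\end{aligned}
\]
All coefficients are nonnegative, because $\psi_k=1$ when $s_k\ge\theta$. The first term in \eqref{eq:dirichlet} is therefore nonnegative.

Fix $\Lambda=\Lambda_\mu$ and put $a_{kl}=u_k^\top\Lambda u_l$ and $b_{kl}=v_k^\top\Lambda v_l$. Both arrays are symmetric. We have $u_k^\top[\Lambda,B]v_l=a_{kl}s_l-s_kb_{kl}$, and the same formula holds for $\Psi$ with $\psi_k$ in place of $s_k$. Averaging the terms $(k,l)$ and $(l,k)$ gives
\[
\begin{aligned}
 &\langle[\Lambda,B],[\Lambda,\Psi]\rangle\\
 &\quad=\tfrac14\sum_{k,l}(a_{kl}+b_{kl})^2(s_k-s_l)(\psi_k-\psi_l)\\
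 &\qquad+\tfrac14\sum_{k,l}(a_{kl}-b_{kl})^2(s_k+s_l)(\psi_k+\psi_l).
\end{aligned}
\]
Each summand is nonnegative since $\psi$ is nonnegative and nondecreasing. This proves the first assertion.

Finally, let $C=Z+L\odot M\succeq0$. From $\|\Psi\|_2\le1$ we get $\langle C,I-\Psi\rangle\ge0$. Hence $\langle Z,I-\Psi\rangle=\langle C,I-\Psi\rangle+\langle L\odot M,T\rangle\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
\emph{The case $\tau\le\gamma$.} Put $\theta=\gamma-\tau$ and $B=R+\gamma I$. Then
\[
\begin{gathered}
 e_X=\gamma X-BY,\qquad e_Y=\gamma Y-B^\top X,\\
 Z+L\odot(B-\theta I)=A+\tau L_0\succeq0 .
\end{gathered}
\]
Choose
\[
 \psi(s)=\min\{1,\ (s+\gamma)^2/m^2-1\}.
\]
This function is nondecreasing. It is nonnegative because $m\le\gamma$, and $\psi(\theta)=1$ because $2m^2\le(\theta+\gamma)^2$. Moreover,
\begin{equation}
\label{eq:psi}
\begin{aligned}
 m^2(1+\psi(s))&\le(s+\gamma)^2,\\
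 m^2(1-\psi(s))&\le(s-\gamma)^2.
\end{aligned}
\end{equation}
The second inequality follows from $(s+\gamma)^2+(s-\gamma)^2\ge2m^2$.

In the notation of Lemma~\ref{lem:markov}, set $x_k=X^\top u_k$ and $y_k=Y^\top v_k$. The lemma gives
\[
\begin{aligned}
 \|D\|_F^2&=\|X\|_F^2+\|Y\|_F^2-2\tr Z\\
 &\le\sum_k\big(\|x_k\|^2+\|y_k\|^2-2\psi_kx_k^\top y_k\big)\\
 &=\tfrac12\sum_k(1-\psi_k)\|x_k+y_k\|^2\\
 &\quad+\tfrac12\sum_k(1+\psi_k)\|x_k-y_k\|^2 .
\end{aligned}
\]
On the other hand, $e_X^\top u_k=\gamma x_k-s_ky_k$ and $e_Y^\top v_k=\gamma y_k-s_kx_k$. Therefore
\[
\begin{aligned}
 \|\nabla F_\gamma\|_F^2&=\tfrac12\sum_k(s_k-\gamma)^2\|x_k+y_k\|^2\\
 &\quad+\tfrac12\sum_k(s_k+\gamma)^2\|x_k-y_k\|^2 .
\end{aligned}
\]
A termwise comparison using \eqref{eq:psi} proves \eqref{eq:residual}.

\emph{The case $\tau>\gamma$.} The first case, applied with penalty $\tau$, gives $\|\nabla F_\tau\|_F\ge\tau\|D\|_F/\sqrt2$. The difference $\nabla F_\tau-\nabla F_\gamma$ has norm $\sqrt2(\tau-\gamma)\|D\|_F$. The triangle inequality gives \eqref{eq:residual}.

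\emph{Optimality.} Let $X,Y,A$ vanish outside position $(1,1)$, where their entries are $x,y,a$. For $a=0$ and $y=\gamma\ell_{11}/x$, the nonzero gradient entries are $\gamma x$ and $\gamma y$. The ratio $\|\nabla F_\gamma\|_F/\|D\|_F$ tends to $\gamma$ as $x\to\infty$. For $a=-\tau\ell_{11}$ and $y=-x$, the entries are $\pm(2\gamma-\tau+w_{11}x^2)x$. The ratio tends to $(2\gamma-\tau)/\sqrt2$ as $x\to0$. Both targets satisfy $A+\tau L_0\succeq0$.
\end{proof}

\paragraph{Comparison of residual bounds.}
For full observations and $A\succeq0$, Appendix~C of~\cite{hu} bounds $2\gamma\|D\|_F$ by
\[
 \|e_X-e_Y\|_F+\frac{\|U\|_2}{\gamma}\big(\|X\|_2\|e_X\|_F+\|Y\|_2\|e_Y\|_F\big),
\]
where $U=(X+Y)/2$. Theorem~\ref{thm:residual} removes the factor norms and the extra power of $1/\gamma$, so it adds information even in the unweighted case. The margin in~\cite[Theorem~1]{hu} applies to more general losses and can give a smaller bound at a particular pair. It must be verified at that pair, whereas $m$ is known before any factors are computed.

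\section{Weights That Preserve Factor Agreement}
\label{sec:classification}
A general Pick block becomes CND after a diagonal change of variables. The change also acts on the penalty, which explains the matrix $\Gamma$ in Theorem~\ref{thm:main}.

\begin{lemma}[Rescaling a Pick block]
\label{lem:rescale}
Let $L$ be symmetric and entrywise positive, with exactly one positive eigenvalue. Let $z\ne0$ have nonnegative entries and put $\alpha=Lz$. Then
\begin{equation}
\label{eq:reverse}
 (\alpha^\top v)^2\ge(z^\top Lz)(v^\top Lv)\quad\text{for every }v,
\end{equation}
and the matrix with entries $\ell_{ij}/(\alpha_i\alpha_j)$ is CND.
\end{lemma}
\begin{proof}
We have $z^\top Lz>0$. If \eqref{eq:reverse} failed, $L$ would be positive definite on the plane $\spn(z,v)$ and would have two positive eigenvalues. For $\one^\top y=0$, apply \eqref{eq:reverse} to $v_i=y_i/\alpha_i$ to obtain $v^\top Lv\le0$.
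\end{proof}

With $\Delta=\Diag(\alpha)$, define
\begin{equation}
\label{eq:change}
\begin{gathered}
 \widetilde X=\Delta^{-1/2}X,\qquad \widetilde Y=\Delta^{-1/2}Y,\\
 \widetilde A=\Delta^{-1/2}A\Delta^{-1/2},\\
 \widetilde W=\Delta W\Delta,\qquad \widetilde\Gamma=\Delta^{1/2}\Gamma\Delta^{1/2}.
\end{gathered}
\end{equation}
This substitution preserves the value of \eqref{eq:model} and the condition $A\succeq0$. It multiplies both gradients on the left by $\Delta^{1/2}$. The reciprocal of $\widetilde W$ is CND.

\begin{proposition}[The scalar penalty under bounded spread]
\label{prop:spread}
Let $W$ be a Pick weight with $\kappa=\kappa(W)<17+12\sqrt2$, and let $A\succeq0$. At every width and every pair,
\[
\begin{gathered}
 c_\kappa\gamma\|X-Y\|_F\le\|\nabla F_\gamma(X,Y)\|_F,\\
 c_\kappa=\tfrac12\big[(\sqrt2+1)\kappa^{-1/2}-(\sqrt2-1)\big]>0 .
\end{gathered}
\]
\end{proposition}
\begin{proof}
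The constant is positive because $(\sqrt2+1)^4=17+12\sqrt2$, and it is at most one. The objective and both squared norms split over the blocks and the zero rows. On a zero row the inequality holds with $\sqrt2$ in place of $c_\kappa$. It remains to treat one block.

Let $z$ maximize $z^\top Lz$ over the probability simplex, with maximum $\lambda$. First-order optimality gives $(Lz)_i\le\lambda$ for every $i$. Inequality \eqref{eq:reverse} at a coordinate vector gives $(Lz)_i^2\ge\lambda\ell_{ii}\ge\lambda^2/\kappa$, since $\lambda\le\max_{jk}\ell_{jk}$. Thus $\alpha=Lz/\lambda$ has all entries in $[\beta,1]$, where $\beta=\kappa^{-1/2}$.

Apply \eqref{eq:change}. The new penalty $\gamma\Delta$ is within $\gamma(1-\beta)/2$ of $\gamma'I$ in spectral norm, where $\gamma'=\gamma(1+\beta)/2$. By Theorem~\ref{thm:residual} with penalty $\gamma'$ and the triangle inequality, the new gradient has norm at least
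\[
 \Big(\gamma'-\sqrt2\,\frac{\gamma(1-\beta)}2\Big)\|\widetilde D\|_F=c_\kappa\gamma\|\widetilde D\|_F .
\]
Since $\Delta\preceq I$, the original gradient is no shorter than the new one, and $\|D\|_F\le\|\widetilde D\|_F$.
\end{proof}

For the converse we choose the residual $R$ first and then construct a target for it.

\begin{lemma}[One opposite column]
\label{lem:witness}
Let $\Gamma\succ0$. Suppose $M$ is symmetric, $R=W\odot M$ has a negative eigenvalue, and the quadratic form of $M$ is positive definite on the range of $R$. Then some $A\succ0$ admits a critical pair with $X\ne Y$ at width $n+1-\operatorname{rank}R$. If $M\succ0$, width one suffices.
\end{lemma}
\begin{proof}
After multiplying $M$ by a positive scalar, we may assume that $R+2\Gamma$ is singular. Choose $p\ne0$ in its kernel, short enough that $M-pp^\top$ is still positive definite on the range of $R$. Let the columns of $N$ be an orthonormal basis of $\ker R$, and set
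\begin{equation}
\label{eq:witness}
\begin{gathered}
 X=[tN,\ p],\qquad Y=[tN,\ -p],\\
 A=t^2NN^\top+M-pp^\top .
\end{gathered}
\end{equation}
A Schur complement shows that $A\succ0$ for large $t$. Since $A-XY^\top=M$, the residual at this pair is $R$. Finally, $RY=[0,\,2\Gamma p]=\Gamma D$ and $RX=-\Gamma D$, so both gradients in \eqref{eq:gradients} vanish. If $M\succ0$, choose $p$ with $M-pp^\top\succ0$ and omit $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (2)$\Rightarrow$(3), the objective and both sides of \eqref{eq:metric-bound} split over the blocks and the zero rows. On a zero row the right side is twice the left side. On a block, take $z$ to be the $k$th coordinate vector in Lemma~\ref{lem:rescale}. Then $\alpha_i=1/w_{ik}$, the prescribed penalty is $\gamma\Delta^{-1}$, and $\widetilde\Gamma=\gamma I$. Theorem~\ref{thm:residual} gives
\[
 \gamma^2\|\Delta^{-1/2}D\|_F^2\le\|\Delta^{1/2}e_X\|_F^2+\|\Delta^{1/2}e_Y\|_F^2,
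\]
which is \eqref{eq:metric-bound} after division by $\gamma$. Each of (3) and (4) implies (1). Under the spread condition, Proposition~\ref{prop:spread} gives (2)$\Rightarrow$(4).

For (1)$\Rightarrow$(2), suppose $W$ is not a Pick weight. We find a matrix $M$ as in Lemma~\ref{lem:witness} with $\operatorname{rank}R=2$. This gives an unequal critical pair of width $n-1$ for every $\Gamma\succ0$, and zero columns extend it to width $r$.

\emph{The support has no block structure.} Suppose $w_{ij}w_{jk}>0$ and $w_{ik}=0$ for some indices, where $i=k$ is allowed. Then $j\notin\{i,k\}$. Let $a$ and $b$ be the indicator vectors of $\{i,k\}$ and $\{j\}$. Define a symmetric matrix by
\[
\begin{gathered}
 M_{ij}=1/w_{ij},\qquad M_{jk}=1/w_{jk},\\
 M_{jj}=1,\qquad M_{ik}=s,
\end{gathered}
\]
with zeros in all positions not determined by symmetry. Then $R=ab^\top+ba^\top+w_{jj}bb^\top$ is indefinite and has range $\spn(a,b)$. We have $b^\top Mb=1$ and $a^\top Ma\ge s$ for $s>0$, while $a^\top Mb$ does not depend on $s$. Thus $M$ is positive definite on this range for large $s$.

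\emph{A block has the wrong inertia.} If there are no such indices, the relation $w_{ij}>0$ is an equivalence relation on the nonzero rows. Its classes are entrywise positive blocks. Each reciprocal block has positive trace, so one of them must have at least two positive eigenvalues. Extend that block $L$ by zeros, and let $a$ be its indicator vector. Choose a plane of vectors supported on the block on which $L$ is positive definite. It contains a vector $h\ne0$ with $a^\top Lh=0$. Since $a^\top La>0$, the matrix $L$ is positive definite on the plane $V=\spn(a,h)$. For small $\varepsilon>0$, so is
\[
 M=L\odot(aa^\top-\varepsilon hh^\top).
\]
The matrix $R=aa^\top-\varepsilon hh^\top$ is indefinite and has range $V$.
\end{proof}

For a diagonal penalty, a counterexample on a principal submatrix can be padded with zeros. Hence a non-Pick principal submatrix of order $k$ rules out universality at every width $r\ge k-1$, however large $n$ is. In particular, the block structure of the support is necessary at every width $r\ge2$.

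\paragraph{A three-object witness.}
Take $\gamma=1$ and
\[
 W=\begin{pmatrix}w&1&0\\1&1&1\\0&1&w\end{pmatrix},\qquad
 A=\begin{pmatrix}24&3&0\\3&1&3\\0&3&24\end{pmatrix}\succ0 .
\]
With $u=(5,0,-5)^\top$ and $p=(1,-1,1)^\top$, let $X=[u,p]$ and $Y=[u,-p]$. The residual $R$ equals $2$ on the middle row and column and vanishes elsewhere. Thus $Ru=0$ and $Rp=-2p$, and the pair is critical for every $w\ge0$. For $w=3$ the weight matrix is positive definite. For $w=1$ it is binary and $W\odot A\succ0$. In neither case is there a nonzero critical pair $(P,-P)$.

\section{Consequences and Limits of the Classification}
\label{sec:consequences}

\subsection{Noise floors and unpenalized fits}
Inverse-variance weights often include a common noise floor. If agreement is required for every value of the floor, the scalar penalty has an exact criterion with no condition on the spread.

\begin{corollary}[Variance profiles for the scalar penalty]
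\label{cor:floor}
Let $L$ be symmetric with nonnegative entries, and fix $r\ge n-1$. The scalar penalty is universal at width $r$ for all the weights $w_{ij}=1/(\sigma+\ell_{ij})$, $\sigma>0$, if and only if $L$ is CND.
\end{corollary}
\begin{proof}
If $L$ is CND, so is $L+\sigma\one\one^\top$, and Theorem~\ref{thm:residual} applies. Otherwise choose $h$ with $\one^\top h=0$ and $h^\top Lh>0$. For large $\sigma$ the matrix $L+\sigma\one\one^\top$ is positive definite on $\spn(\one,h)$, so the weight is not Pick. Apply Theorem~\ref{thm:main}.
\end{proof}

Without weights, the critical low-rank approximations of a PSD matrix are partial sums of a spectral decomposition, so they are PSD. The Pick condition identifies the positive weights that retain this conclusion.

\begin{corollary}[Positivity without a penalty]
\label{cor:unpenalized}
Let $W$ be entrywise positive and fix $r\ge n-1$. Then $W$ is a Pick weight if and only if, for every $A\succeq0$, every critical point of $\|XY^\top-A\|_W^2$ has a symmetric PSD product $XY^\top$. The forward implication holds at every width.
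\end{corollary}
\begin{proof}
For a Pick weight, \eqref{eq:change} lets us assume that $L$ is CND. At a critical point $RY=0$ and $R^\top X=0$. Thus $R$ and $Z$ have orthogonal row spaces and orthogonal column spaces. Choose a full singular value decomposition of $R$ that includes, with singular value zero, the vector pairs of a compact singular value decomposition of $Z$. Since $Z+L\odot R=A$, Lemma~\ref{lem:markov} applies with $B=R$, $\theta=0$ and $\psi\equiv1$. It shows that $\tr Z$ is at least the sum of the singular values of $Z$. Each left singular vector of $Z$ therefore equals its right partner, and $Z\succeq0$.

If $W$ is not Pick, take the plane $V=\spn(\one,h)$ from the proof of Theorem~\ref{thm:main}. Use \eqref{eq:witness} with $M=L$, an orthonormal basis $N$ of $V^\perp$, and a short nonzero $p\in V$ orthogonal to $\one$. For large $t$ we have $A\succ0$. The residual $R=\one\one^\top$ annihilates both factors, and $p^\top XY^\top p=-\|p\|^4<0$.
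\end{proof}

\subsection{The conditions on width and spread}
At width one and moderate spread, the simpler condition $W\succeq0$ is decisive.

\begin{proposition}[A single column]
\label{prop:width-one}
Let $W$ be entrywise positive with $\kappa(W)\le3$. The scalar penalty is universal at width one if and only if $W\succeq0$.
\end{proposition}
\begin{proof}
If $W$ is not PSD, apply Lemma~\ref{lem:witness} to $M=\one\one^\top+\varepsilon I$ with small $\varepsilon>0$. This is the obstruction of~\cite{hu}.

Let $W,A\succeq0$, and write a critical pair as $X=u+p$ and $Y=u-p$. Then $0=X^\top e_X-Y^\top e_Y=4\gamma u^\top p$. Expanding $p^\top(e_X-e_Y)/2=0$ gives
\[
\begin{aligned}
 \sum_{ij}w_{ij}u_ip_iu_jp_j={}&2\gamma\|p\|^2+p^\top(W\odot A)p\\
 &+\|pp^\top\|_W^2+\tfrac12\|pu^\top-up^\top\|_W^2 .
\end{aligned}
\]
Let $w_0$ be the smallest weight. By the Schur product theorem and $u^\top p=0$, the right side is at least $2\gamma\|p\|^2+w_0\|u\|^2\|p\|^2$. The same orthogonality lets us replace $w_{ij}$ on the left by $w_{ij}-2w_0\in[-w_0,w_0]$. The left side is thus at most $w_0\|u\|^2\|p\|^2$, and $p=0$.
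\end{proof}

For $3^{-1/4}\le q<1$, the scalar penalty is therefore universal for the Gaussian weights \eqref{eq:gaussian} at width one, and no penalty is universal at width two. Unlike the binary classification, a classification of real weights must refer to the width. The spread condition in Theorem~\ref{thm:main} cannot be dropped either.

\begin{proposition}[A Pick weight that needs a nonscalar penalty]
\label{prop:counter}
There is an entrywise positive Pick weight of order $12$ for which the scalar penalty is not universal at any width $r\ge8$.
\end{proposition}

Appendix~\ref{app:counter} gives the construction.

\section{Discussion}
\label{sec:discussion}
Agreement can fail for two different reasons. If $W$ is not a Pick weight, the loss itself is responsible, and no positive definite quadratic penalty removes all unequal critical pairs for all targets and widths. If $W$ is a Pick weight, a failure comes from a mismatch between the row scales of the loss and those of the penalty. The choice $\Gamma_{ii}=\gamma w_{ik}$ corrects it. Since this penalty is diagonal, each block update still separates over the rows.

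The mismatch never affects global minimizers. On each positive block the unpenalized rank-constrained minimum is attained, and by Corollary~\ref{cor:unpenalized} it is attained at equal factors. Hence, for a Pick weight and a PSD target, every global minimizer of \eqref{eq:model} has zero penalty, whatever $\Gamma\succ0$ is used.

Two finer classifications remain open. One concerns the scalar penalty at large spread. The weight in Proposition~\ref{prop:counter} is diagonally congruent to a weight for which the scalar penalty is universal. Thus the inertia of the principal submatrices of $W$ and of its reciprocal cannot decide that case. We do not claim that $17+12\sqrt2$ is the largest admissible spread. The other concerns fixed widths below $n-1$, where the Pick condition is sufficient but need not be necessary. All results here assume unrestricted factors and a squared loss.

\section{Conclusion}
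For real weights, factor agreement is governed by the entrywise reciprocal of the weight matrix. A quadratic penalty that is universal at every width exists exactly for Pick weights, and it can be read from one column of each block. Under the spread condition the scalar penalty works for the same weights. With the adapted penalty, the gradient bounds the disagreement at every pair with the optimal constant. Any method that drives the gradient to zero then drives the factors together at least as fast.

\appendices
\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}
We begin with four two-dimensional systems coupled along a cycle. A third coordinate makes each system compatible with one scalar penalty. A small perturbation then produces positive weights and a positive definite target.

\subsection{Four coupled systems}
Indices $j$ are taken modulo four, and all vectors are columns. Set
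\[
\begin{gathered}
 R_1=R_4=\begin{pmatrix}505&101\\-101&-25\end{pmatrix},\\
 R_2=50\begin{pmatrix}1&1\\-3&-1\end{pmatrix},\qquad
 R_3=50\begin{pmatrix}1&3\\-1&-1\end{pmatrix},
\end{gathered}
\]
and
\[
\begin{aligned}
 x_1=x_4&=(1,5)/\sqrt5,& y_1=y_4&=(1,-5)/\sqrt5,\\
 x_2&=(70,29),& y_2&=(12,5),\\
 x_3&=(12,-5),& y_3&=(70,-29).
\end{aligned}
\]
Each pair $x_j,y_j$ is linearly independent. Multiplication gives $R_jy_j=-R_j^\top x_j=f_j$, where
\[
\begin{gathered}
 f_1=f_4=(0,24)/\sqrt5,\\
 f_2=50(17,-41),\qquad f_3=50(-17,-41).
\end{gathered}
\]
The numbers $(x_j-y_j)^\top f_j$ are $48,100,100,48$. The matrices
\[
 A_j=x_jy_j^\top+2R_j-R_{j-1}-R_{j+1}
\]
are symmetric and positive definite:
\[
 A_{1,4}=\begin{pmatrix}455.2&\pm50\\\pm50&20\end{pmatrix},\quad
 A_{2,3}=\begin{pmatrix}385&\pm199\\\pm199&120\end{pmatrix}.
\]
The upper signs belong to $A_1$ and $A_2$.

\subsection{A common scalar penalty}
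Choose $\gamma$ so large that $g_j=\gamma(x_j-y_j)-f_j$ satisfies $g_j^\top f_j>0$ for all $j$. Put
\[
 c_j=\frac{g_j}{(g_j^\top f_j)^{1/2}},\qquad
 E_j=\begin{pmatrix}I_2\\c_j^\top\end{pmatrix}\in\mathbb R^{3\times2}.
\]
Then $E_j^\top E_jf_j=\gamma(x_j-y_j)$. Let $\hat x_j$ and $\hat y_j$ be the images of $x_j$ and $y_j$ under $E_j(E_j^\top E_j)^{-1}$. They satisfy $E_j^\top\hat x_j=x_j$, $E_j^\top\hat y_j=y_j$ and $\gamma(\hat x_j-\hat y_j)=E_jf_j$. Let $\nu_j$ be a unit vector in $\ker E_j^\top$, and put $B_j=E_jR_jE_j^\top+\gamma I_3$. It follows that
\begin{equation}
\label{eq:lift}
\begin{gathered}
 B_j\hat y_j=\gamma\hat x_j,\qquad B_j^\top\hat x_j=\gamma\hat y_j,\\
 B_j\nu_j=B_j^\top\nu_j=\gamma\nu_j .
\end{gathered}
\end{equation}

\subsection{The weights}
Let $P_1,P_2$ be the matrices of the permutations $(12)(34)$ and $(23)(41)$. On $\mathbb R^4\otimes\mathbb R^3$ define
\[
\begin{aligned}
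 \Lambda_0&=I_4\otimes\Diag(\sqrt{2+t},\sqrt{2+t},t),\\
 \Lambda_\mu&=P_\mu\otimes\Diag(1,1,0)\qquad(\mu=1,2),\\
 \mathcal L_t(M)&=\Lambda_0M\Lambda_0-\Lambda_1M\Lambda_1-\Lambda_2M\Lambda_2 .
\end{aligned}
\]
The three symmetric matrices commute. Their joint eigenvalues are $(\sqrt{2+t},\pm1,\pm1)$ and $(t,0,0)$. In a common orthonormal eigenbasis, $\mathcal L_t$ is entrywise multiplication by
\[
 L=\lambda_0\lambda_0^\top-\lambda_1\lambda_1^\top-\lambda_2\lambda_2^\top,
\]
where $\lambda_\mu$ lists the eigenvalues of $\Lambda_\mu$. For $t>0$ this matrix has positive entries and exactly one positive eigenvalue. Its reciprocal $W$ is a Pick weight.

An orthogonal change of basis preserves the scalar penalty. It therefore suffices to find, for some $t>0$, matrices $X\ne Y$ and $R$ with
\begin{equation}
\label{eq:goal}
 (R+\gamma I)Y=\gamma X,\qquad (R+\gamma I)^\top X=\gamma Y,
\end{equation}
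such that $A=XY^\top+\mathcal L_t(R)$ is symmetric and positive definite.

\subsection{The target}
For parameters $\rho_j>0$ and $\omega_j\in\nu_j^\perp$, define the orthogonal matrices $Q_j=\exp\big(t(\omega_j\nu_j^\top-\nu_j\omega_j^\top)\big)$. Set
\[
\begin{aligned}
 X&=\textstyle\bigoplus_jQ_j\,[\sqrt{\rho_j}\,\hat x_j,\ t^{-1/2}\nu_j],\\
 Y&=\textstyle\bigoplus_j[\sqrt{\rho_j}\,\hat y_j,\ t^{-1/2}\nu_j],\\
 R&=\textstyle\bigoplus_j(Q_jB_j-\gamma I_3).
\end{aligned}
\]
The factors have size $12\times8$, and \eqref{eq:lift} gives \eqref{eq:goal} for all parameter values. The matrix $A$ is block diagonal. Its $j$th block is $t^{-1}\nu_j\nu_j^\top+M_j$, where
\[
 M_j=\rho_jQ_j\hat x_j\hat y_j^\top+\frac{Q_j-I}{t}\,\nu_j\nu_j^\top+\mathcal L_t(R)_j .
\]
This expression extends smoothly to a neighborhood of $t=0$, and to all real $\rho_j$. At $t=0$ it equals
\[
 \rho_j\hat x_j\hat y_j^\top+\omega_j\nu_j^\top+\big((2R_j-R_{j-1}-R_{j+1})\oplus0\big),
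\]
so at that value
\begin{equation}
\label{eq:compress}
 E_j^\top M_jE_j=A_j+(\rho_j-1)x_jy_j^\top .
\end{equation}

The vectors $\hat x_j,\hat y_j$ form a basis of $\nu_j^\perp$. Hence, at $t=0$, the map $(\rho_j,\omega_j)\mapsto M_j-M_j^\top$ is an affine bijection from $\mathbb R\times\nu_j^\perp$ onto the three-dimensional space of skew-symmetric $3\times3$ matrices. Its unique zero has $\rho_j=1$ by \eqref{eq:compress}, because $A_j$ is symmetric and $x_jy_j^\top$ is not.

Apply the implicit function theorem to the four blocks together. For small $t>0$ it gives parameters, converging to these zeros as $t\to0$, for which every $M_j$ is symmetric. By \eqref{eq:compress}, each $M_j$ converges to a matrix that is positive definite on $\nu_j^\perp$. A Schur complement then gives $t^{-1}\nu_j\nu_j^\top+M_j\succ0$ for small $t>0$. Thus $A\succ0$. Finally, $X\ne Y$ for small $t$, since $Q_j\to I$ and $\hat x_j\ne\hat y_j$. Zero columns extend the pair to any larger width. \qed

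\end{document}
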